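# In How Many Directions Does a Band Test Have Power?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit tests of Dümbgen and Wellner subtract an iterated-logarithm correction, with a parameter $\nu>3/4$, before taking a supremum. This gives them nontrivial power against contiguous alternatives, and we ask in how many directions. The answer lies in the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the curvature of the limiting power function. We prove that $\lambda_k\sim c\,k^{-1}(\log k)^{3/2-2\nu}$. For the Kolmogorov–Smirnov test, and for a multiplicative correction at the usual levels, we obtain $\lambda_k\sim c\,k^{-3/2}$. The constants are identified. Moreover, every test defined by a symmetric band satisfies $\sum_k\lambda_k/\log(k+1)<\infty$, and this is the only obstruction to slow decay. Hence the rates $k^{-1}(\log k)^{-\delta}$ attainable by symmetric bands are exactly those of the additive corrections.

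**AMS subject classifications.** 62G10, 62G20 (primary); 60G15, 47B06 (secondary).

**Key words.** B-inequality, confidence band, contiguous alternatives, law of the iterated logarithm, principal components, Weyl asymptotics.

## 1 Introduction and motivations

### 1.1 Some known facts about band tests

Consider testing whether $n$ independent observations have a given continuous distribution function, which we may take to be uniform on $[0,1]$. Suppose that their density $f_n$ satisfies $\sqrt n(f_n^{1/2}-1)\to a/2$ in $L_2[0,1]$. Then the empirical process, centered at the null hypothesis, converges to $\mathbb U+A$, where $\mathbb U$ is a Brownian bridge and $A(t)=\int_0^ta$. With $x=\log(t/(1-t))$, put
$$Z(x):=\frac{\mathbb U(t)}{\sqrt{t(1-t)}},\qquad g(x):=\frac{A(t)}{\sqrt{t(1-t)}}.$$
Then $Z$ is the stationary Ornstein–Uhlenbeck process with covariance $K_x(y):=e^{-|x-y|/2}$. The map $a\mapsto g$ is an isometry from the centered functions in $L_2[0,1]$ onto the Cameron–Martin space $\mathbb H$ of $Z$, whose norm is given by
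$$\|g\|^2=\int_{\mathbb R}(g'^2+g^2/4)\,dx .$$
We write $\zeta$ for the isonormal process on $\mathbb H$ with $\zeta(K_x)=Z(x)$. The standard Gaussian density and tail function are $\phi$ and $\bar\Phi$.

Any function $b:\mathbb R\to(0,\infty]$ defines a band $\mathcal B:=\{z\in\mathcal C(\mathbb R):|z|\le b\}$ and a *band test* with power
$$\beta(g):=P(Z+g\notin\mathcal B).$$
We always assume that the level $\alpha:=\beta(0)$ lies in $(0,1)$. Three examples, each with its own critical value $\kappa>0$, are
$$b^{\rm KS}=\frac{\kappa}{\sqrt{t(1-t)}},\qquad b^{\rm SP}=\kappa\sqrt{\log\log\frac1{t(1-t)}},\qquad b^{\rm DW}=\sqrt{2\bigl(C(t)+\nu D(t)+\kappa\bigr)},$$
where $C(t):=\log\log\bigl(e/[4t(1-t)]\bigr)$, $D:=\log(1+C^2)$ and $\nu>3/4$. The first is the Kolmogorov–Smirnov test. The second uses the multiplicative correction of Stepanova and Pavlenko (2018). The third gives the limiting power of the tests of Dümbgen and Wellner (2023, Theorem 3.4), for every choice of their divergence parameter $s$.

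### 1.2 The principal components of Milbrodt, Strasser and Janssen

By the Cameron–Martin formula, $\beta(\epsilon g)=\alpha+\epsilon^2\langle Qg,g\rangle/2+O(\epsilon^4)$, where
$$\langle Qg,h\rangle:=E\bigl[1_{\mathcal B}(Z)\bigl(\langle g,h\rangle-\zeta(g)\zeta(h)\bigr)\bigr].\tag{1.1}$$
The *curvature operator* $Q$ is nonnegative by Anderson's inequality and Hilbert–Schmidt by Bessel's inequality. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ show how the test divides its local power among orthogonal directions. This decomposition is due to Milbrodt and Strasser (1990) for the Kolmogorov–Smirnov test and to Janssen (1995) in general. Janssen (2000) proved that, on balls, every power function is nearly flat in the directions orthogonal to some finite-dimensional space.

Quadratic tests are well understood; see Neuhaus (1976). If $(e_k)$ is orthonormal and the test rejects when $Y=\sum_k\mu_k(\zeta(e_k)^2-1)$ exceeds $\kappa$, then the $e_k$ are eigenvectors. The eigenvalues are $P(Y\le\kappa<Y+\mu_k\chi_2^2)\asymp\mu_k$, with $\chi_2^2$ independent of $Y$. Thus every positive square-summable rate occurs, and the Cramér–von Mises and Anderson–Darling tests have rate $k^{-2}$. For supremum tests the eigenvectors are not explicit. We know of no earlier determination of the rate, even for the Kolmogorov–Smirnov test.

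### 1.3 Our question and results

Dümbgen and Wellner show that the tests of Berk and Jones (1979) have no power beyond their level against contiguous alternatives, and that the additive correction repairs this. Their tests are designed as a compromise between Berk–Jones and Kolmogorov–Smirnov. One might therefore expect them to be sensitive in fewer directions than the latter. The opposite is true:
$$\lambda_k^{\rm DW}\sim\frac{4(1-\alpha)e^{-\kappa}}{\sqrt\pi}\,\frac{(\log k)^{3/2-2\nu}}{k},\qquad\text{whereas}\qquad\lambda_k^{\rm KS}\asymp k^{-3/2}.$$

- Section 2 determines how slowly the eigenvalues of a band test can decay, and gives exact asymptotics for two classes of smooth boundaries.
- Section 3 treats the three examples and transfers the results to alternatives at a fixed distance.
- Sections 4 and 5 contain the proofs. The main device is the B-inequality of Cordero-Erausquin, Fradelizi and Maurey (2004), which turns estimates of crossing probabilities into trace-norm estimates for $Q$.

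## 2 Eigenvalues of the curvature operator

Our first result needs no regularity of $b$. It is a spectral counterpart of Kolmogorov's upper class test.

**Theorem 2.1** (Arbitrary boundaries).

**(a)** *There is a constant $c(\alpha)<\infty$ such that every band test of level $\alpha$ satisfies*
$$\sum_{k\ge1}\frac{\lambda_k}{\log(k+1)}\le c(\alpha).$$

**(b)** *Let $\mu_1\ge\mu_2\ge\cdots>0$ with $\sum_k\mu_k/\log(k+1)<\infty$. For every $\alpha\in(0,1)$ there is a band test of level $\alpha$ with $\inf_k\lambda_k/\mu_k>0$.*

Call $b$ *regular* if it is finite, even and infinitely differentiable, with $b'/b$ bounded. Note that $\inf b>0$ automatically, because $2\bar\Phi(b)\le\alpha$. For regular boundaries the decisive quantity is
$$w:=b^3\phi(b).$$

**Theorem 2.2** (Slowly growing boundaries). *Let $b$ be regular, and let $w$ be regularly varying at $\infty$ with index $-\gamma$, where $1\le\gamma<3/2$. Then*
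$$\lambda_k\sim(1-\alpha)\,c_\gamma\,w(k),\qquad c_\gamma:=4\Bigl(\frac1\pi\int_0^1\sqrt{y^{-\gamma}-1}\,dy\Bigr)^\gamma .$$
*In particular, $c_1=2$.*

For the other regime, let $S(x,z):=P\bigl(|Z|\le b\text{ on }[x,\infty)\mid Z(x)=z\bigr)$ and
$$\psi(x):=-\partial_zS(x,b(x)),\qquad\rho(x):=\phi(b(x))\,\psi(x)\,\psi(-x),$$
where the derivative is taken from inside the band.

**Theorem 2.3** (Rapidly growing boundaries). *Let $b$ be regular, and let $w(x)=O(|x|^{-\gamma})$ for some $\gamma>3/2$. Then $0<\int\rho^{2/3}<\infty$ and*
$$\lambda_k\sim2\Bigl(\frac1\pi\int_{\mathbb R}\rho(x)^{2/3}\,dx\Bigr)^{3/2}k^{-3/2}.$$

**Remark 2.4** (The two regimes). The proofs show where the small eigenvalues come from. In Theorem 2.3 they come from rapid oscillations at bounded $x$. In Theorem 2.2 they come from oscillations of bounded frequency at $|x|\asymp k$. The borderline case $\gamma=3/2$ is not treated here.

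## 3 Statistical implications

### 3.1 Additive versus multiplicative corrections

**Corollary 3.1.** **(a)** *For $b^{\rm DW}$, any $\nu>3/4$ and any $\alpha\in(0,1)$,*
$$\lambda_k\sim4\pi^{-1/2}(1-\alpha)e^{-\kappa}\,k^{-1}(\log k)^{3/2-2\nu}.$$

**(b)** *Let $f_\kappa$ be the density of the exit time of standard Brownian motion from $(-\kappa,\kappa)$. For $b^{\rm KS}$,*
$$\lambda_k\sim\frac{2\sqrt2}{\pi}\Bigl(\int_0^1\bigl[f_\kappa(t)f_\kappa(1-t)\bigr]^{2/3}dt\Bigr)^{3/2}k^{-3/2}.$$

**(c)** *For $b^{\rm SP}$ and $\alpha\le0.3$, the sequence $k^{3/2}\lambda_k$ has a finite, positive limit.*

The boundaries $b^{\rm SP}$ and $b^{\rm DW}$ agree up to a bounded factor, yet their eigenvalues differ by a factor $k^{1/2+o(1)}$.

**Remark 3.2** (The role of $\nu$). By Theorem 2.1(a), a band test can have $\lambda_k\asymp k^{-1}(\log k)^{-\delta}$ only if $\delta>0$. By Corollary 3.1(a), each such rate is attained with $\nu=3/4+\delta/2$. So the threshold $3/4$ marks a limit for all symmetric bands. A second threshold appears as well: the total curvature $\sum_k\lambda_k$ is finite if and only if $\nu>5/4$.

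### 3.2 Alternatives at a fixed distance

Fix $r>0$. Following Janssen (2000), let $d(\epsilon)$ be the smallest dimension of a subspace $V\subset\mathbb H$ such that
$$\beta(g)\le\alpha+\epsilon\quad\text{whenever }g\perp V\text{ and }\|g\|\le r.$$

**Theorem 3.3.** *As $\epsilon\searrow0$, every band test satisfies $d(\epsilon)\le\epsilon^{-1+o(1)}$. In case (a) of Corollary 3.1, $d(\epsilon)=\epsilon^{-1+o(1)}$. In cases (b) and (c), $d(\epsilon)=\epsilon^{-2/3+o(1)}$.*

**Remark 3.4** (Order of the limits). These results concern the limit experiment, so $n\to\infty$ comes first. A sample of size $n$ reaches only to about $|x|=\log n$. In view of Remark 2.4, the additional directions should therefore become visible slowly. We make no claim about the ordering of the leading eigenvalues.

## 4 Proofs for Section 2

The letter $c$ denotes positive constants which may change, and $\lesssim$ means inequality up to such a factor. In Section 4.1 and in the proof of Theorem 2.1(a), the constants depend on $\alpha$ only.

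### 4.1 A tangent inequality

We rely on three known results.

**Fact 4.1** (Cordero-Erausquin et al. 2004; see also Eskenazis et al. 2018, Theorem 12). *If $\mathcal K\subset\mathbb R^m$ is symmetric and convex, the standard Gaussian measure of $\operatorname{diag}(e^{\tau_1},\dots,e^{\tau_m})\mathcal K$ is a log-concave function of $(\tau_1,\dots,\tau_m)$.*

**Fact 4.2** (The Ornstein–Uhlenbeck process).

A. *If the events $E_1,E_2$ depend on $Z$ on two intervals at distance $d$, then*
$$|P(E_1\cap E_2)-P(E_1)P(E_2)|\le e^{-d/2}\sqrt{P(E_1)P(E_2)}.$$

B. *The restrictions of $Z$ to $m$ intervals at mutual distances at least $d\ge1$ have a joint law within total variation distance $cme^{-d/2}$ of the product law.*

C. *For fixed $\ell>0$ and $u\to\infty$,*
$$P\Bigl(\sup_{[0,\ell]}|Z|>u\Bigr)\sim2P\Bigl(\sup_{[0,\ell]}Z>u\Bigr)\sim\ell u\phi(u).$$

The intervals in A and B may be unbounded. By the Markov property, these parts reduce to the inequalities of Gebelein and Pinsker for a bivariate Gaussian law. Part C is due to Pickands (1969); crossing both $u$ and $-u$ has negligible probability, at most $e^{-u^2+O(u)}$.

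**Fact 4.3** (Gaussian concentration; Ledoux and Talagrand 1991, Chapter 3). *Let $V$ be the supremum norm of a continuous centered Gaussian process on a compact interval, with $EV^2\le\sigma^2$. Then $E[V^me^{yV}]\le c\,\sigma^me^{cy^2\sigma^2}$ for $y\ge0$ and $0\le m\le3$, with a universal $c$.*

Let $e_1,\dots,e_m\in\mathbb H$ be orthonormal. For $T=\sum_i\tau_i\,e_i\otimes e_i$ with real $\tau_i$, define
$$Z_T(x):=\zeta(e^TK_x)=Z(x)+\sum_i(e^{\tau_i}-1)\zeta(e_i)e_i(x).$$

**Lemma 4.4.** *For every such $T$,*
$$\operatorname{tr}(TQ)\le(1-\alpha)\log\frac{1-\alpha}{P(Z_T\in\mathcal B)}.$$

*Proof.* Let $\Psi(s):=P(Z_{sT}\in\mathcal B)$. A countable dense subset of the graph of $b$ represents $\mathcal B$ as a countable intersection of slabs $\{|z(x_j)|\le b(x_j)\}$. For finitely many slabs, Fact 4.1 applies in the span of the $e_i$ and the $K_{x_j}$. Passing to the limit shows that $\Psi$ is log-concave. Furthermore,
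$$\Psi(s)=E\Bigl[1_{\mathcal B}(Z)\prod_i\exp\bigl(-s\tau_i+(1-e^{-2s\tau_i})\zeta(e_i)^2/2\bigr)\Bigr]>0,$$
so $\Psi'(0)=-\operatorname{tr}(TQ)$ by (1.1). The assertion is the tangent inequality $\log\Psi(1)\le\log\Psi(0)+\Psi'(0)/\Psi(0)$. ∎

In finite dimensions, $\langle Qe,e\rangle/\sqrt2$ is the "convex influence" of De, Nadimpalli and Servedio (2021). For $T$ equal to the identity, the formula for $\Psi'(0)$ is their Margulis–Russo formula.

We mostly use Lemma 4.4 by adding noise. Let $\vartheta_i\in[0,1]$, and let $\eta_i$ be independent standard Gaussian variables, independent of $Z$. Put
$$G:=\sum_{i=1}^m\sqrt{\vartheta_i}\,\eta_ie_i,\qquad\Delta(G):=P(Z\in\mathcal B,\ Z+G\notin\mathcal B).$$
Then $Z+G$ is distributed as $Z_T$ with $\tau_i=\frac12\log(1+\vartheta_i)\ge\vartheta_i/4$. Hence
$$\sum_i\vartheta_i\langle Qe_i,e_i\rangle\le8\Delta(G)\qquad\text{if }\Delta(G)\le(1-\alpha)/2.\tag{4.1}$$

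With $\vartheta:=\max_i\vartheta_i$, the process $\sqrt\vartheta Z$ is distributed as $G$ plus an independent centered process. By Jensen's inequality, every continuous seminorm $|\cdot|_*$ on $\mathcal C(\mathbb R)$ satisfies
$$E|G|_*^2\le\vartheta\,E|Z|_*^2.\tag{4.2}$$
Let $I_j:=[j,j+1]$ and $\sigma_j^2:=E\sup_{I_j}G^2$ for $j\in\mathbb Z$. From (4.2) and the Sobolev inequality $\sum_j\sup_{I_j}g^2\lesssim\|g\|^2$ we get
$$\sigma_j^2\lesssim\max_i\vartheta_i,\qquad\sum_j\sigma_j^2\lesssim\sum_i\vartheta_i.\tag{4.3}$$

**Lemma 4.5.** *Let $M_j:=\sup_{I_j}(Z-b)$ and $p_j:=P(M_j>0)$. Then $\sum_jp_j\lesssim1$, and*
$$\Delta(G)\lesssim\sum_{j:\,p_j>0}\sigma_j\,p_j^{1-c\sigma_j^2}\sqrt{\log(e/p_j)}.\tag{4.4}$$

*Proof.* The first claim follows from the classical second moment argument. By Fact 4.2A, any finite sum $\Sigma=\sum_j1_{[M_j>0]}$ has $\operatorname{Var}\Sigma\lesssim E\Sigma$. Thus $1-\alpha\le P(\Sigma=0)\lesssim1/E\Sigma$.

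If $p_j=0$, then $b=\infty$ on $I_j$, and this interval can be ignored. Otherwise write $p_j=\bar\Phi(z_j)$. Since $p_j\le\alpha$,
$$z_j^2\le2\log(1/p_j)+c,\qquad\phi(z_j)\lesssim p_j\sqrt{\log(e/p_j)}.$$
There is a $g\in\mathbb H$ with $g=1$ on $I_j$ and $\|g\|\le2$. The Neyman–Pearson lemma for the shift $yg$, $y\ge0$, gives $P(M_j>-y)\le\bar\Phi(z_j-2y)$. Therefore
$$P(-y<M_j\le0)\le2y\,\phi(z_j)e^{2|z_j|y}.$$
By symmetry, $\Delta(G)\le2\sum_jP(-\sup_{I_j}|G|<M_j\le0)$. Now condition on $G$ and apply Fact 4.3. ∎

### 4.2 Proof of Theorem 2.1

*Part (a).* Let $e_1,\dots,e_m$ be the leading eigenvectors of $Q$, and take $\vartheta_i=\epsilon/\log(i+1)$ with $\epsilon$ small. Rank the nonzero $\sigma_j$ in decreasing order. We claim that
$$\sigma_j^2\lesssim\epsilon/\log(l+1)\quad\text{if $\sigma_j$ has rank $l$}.$$
To see this, split $G$ into its terms with $i\le\sqrt l$ and the rest, and apply (4.3) to each part. The quantities $\sigma_j^2$ of the first part have sum $\lesssim\epsilon\sqrt l$, so the $l$-th largest is $\lesssim\epsilon/\sqrt l$. Those of the second part are all $\lesssim\epsilon/\log(l+1)$.

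Consider the term of rank $l$ in (4.4). If $p_j\ge(l+1)^{-4}$, it is $\lesssim\sqrt\epsilon\,p_j$. Otherwise, once $\epsilon$ is so small that $c\sigma_j^2\le1/4$, it is $\lesssim\sqrt{\epsilon p_j}\le\sqrt\epsilon\,(l+1)^{-2}$. Hence $\Delta(G)\lesssim\sqrt\epsilon$, uniformly in $m$ and $b$. For a suitable $\epsilon=\epsilon(\alpha)$, inequality (4.1) gives $\sum_{i\le m}\lambda_i/\log(i+1)\le4/\epsilon$.

*Part (b).* For $k\ge2$, let $\alpha_k$ be proportional to $\mu_k/\log(k+1)+k^{-2}$, with $\sum_{k\ge2}\alpha_k=\alpha/2$. Monotonicity gives $\alpha_k\le1/k$. Let $b=\infty$ except at the points $x_k:=Lk^2$, $k\ge1$, where $b(x_k)=b_k$ with $2\bar\Phi(b_k)=\alpha_k$. Here $L\ge1$, and $\alpha_1\in[\alpha/2,\alpha]$ is chosen by continuity so that the level is $\alpha$. For a standard Gaussian $\eta$, with constants not depending on $L$,
$$d_k:=E\bigl[1_{[|\eta|\le b_k]}(1-\eta^2)\bigr]=2b_k\phi(b_k)\gtrsim\alpha_k\log(k+1)\gtrsim\mu_k+k^{-2}.$$

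Let $\eta_k$ be the standardized residual of $Z(x_k)$ given $(Z(x_j))_{j\ne k}$. Since $x_k$ is at distance at least $Lk$ from the other points, the Markov property gives $E(Z(x_k)-\eta_k)^2\lesssim e^{-Lk}$. By Chebyshev's inequality, replacing $Z(x_k)$ with $\eta_k$ changes $1_{\mathcal B}(Z)$ with probability $\lesssim e^{-Lk/3}$. Make this replacement in (1.1) and use the Cauchy–Schwarz inequality. For $q_{jk}:=\langle QK_{x_j},K_{x_k}\rangle$ we obtain
$$|q_{jk}|\lesssim e^{-Lk/6}\quad(j<k),\qquad q_{kk}\ge(1-\alpha)d_k-ce^{-Lk/6}.$$
The off-diagonal entries in row $k$ thus have absolute sum $\lesssim ke^{-Lk/6}$. For large $L$, diagonal dominance shows that $(q_{ij})_{i,j\le k}\ge\frac12(1-\alpha)\operatorname{diag}(d_i)$ for all $k$. Also, the Gram matrix of the $K_{x_i}$ has norm at most $2$. The min–max principle yields $\lambda_k\gtrsim\mu_k$. ∎

### 4.3 Localization

From now on $b$ is regular, and constants may depend on $b$. For an open set $U\subset\mathbb R$, let $\mathbb H(U)$ consist of the $g\in\mathbb H$ vanishing outside $U$, and let $\Pi_U$ be the projection onto it. Let $Q_U$ be the compression of $Q$ to $\mathbb H(U)$, and let $N(\lambda,U)$ count its eigenvalues above $\lambda$. We write $N(\lambda):=N(\lambda,\mathbb R)$.

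If disjoint open sets $U_1,\dots,U_m$ cover all but $m'$ points of $\mathbb R$, then
$$N(\lambda,U_1)\le N(\lambda),\qquad N(y_1+\dots+y_m)\le m'+\sum_iN(y_i,U_i).\tag{4.5}$$
Indeed, the spaces $\mathbb H(U_i)$ are orthogonal and their sum has codimension $m'$. So $Q$ equals $\sum_iQ^{1/2}\Pi_{U_i}Q^{1/2}$ up to rank $m'$. The summands have the same nonzero eigenvalues as the $Q_{U_i}$, and (4.5) follows from the min–max principle.

We also need the bound
$$S(x,b(x)-d)\lesssim b(x)\,d\qquad(d\ge0).\tag{4.6}$$
While $Z$ stays in the band during $[x,x+b(x)^{-2}]$, the process $b-Z$ is a Brownian motion with drift $b'+Z/2\le c\,b(x)$. By scaling, the left side of (4.6) is at most $P\bigl(\sup_{s\le1}(\mathbb W(s)-cs)\le b(x)d\bigr)$ for a Brownian motion $\mathbb W$. This supremum has a bounded density, which proves (4.6). By reversibility, the same bound holds for survival in the past.

**Lemma 4.6** (Fine scales). *Let $w_j:=\sup_{I_j}w$. For integers $0\le L<M$ and $\lambda>0$,*
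$$N(\lambda,\{L<|x|<M\})\lesssim\sum_{j=L}^{M-1}\bigl(1+(w_j/\lambda)^{2/3}\bigr).$$

*Proof.* We first show that for some $\ell_0\in(0,1]$ and all intervals $J=(x_0,x_0+\ell)$ with $\ell\le\ell_0$,
$$\operatorname{tr}Q_J\lesssim\ell^{3/2}\sup_Jw.\tag{4.7}$$
Put $b_0:=b(x_0)$, so that $b\asymp b_0$ on $J$. Divide $J$ into $m:=\lceil\ell b_0^2\rceil$ cells of length $h:=\ell/m\le b_0^{-2}$. Form $G$ from any finite orthonormal system in $\mathbb H(J)$, with all $\vartheta_i=1/m$. Since $G(x_0)=0$, inequality (4.2) for the seminorm $\sup_J|z-z(x_0)|$ gives $E\sup G^2\lesssim h$.

Fix a cell $[y,y+h]$, and set $d:=b(y)-Z(y)$ and
$$V:=\sup_{0\le s\le h}\bigl|Z(y+s)-e^{-s/2}Z(y)\bigr|+\sup|G|+c\sqrt h .$$
Then $V$ is independent of $d$. Suppose that $Z\in\mathcal B$ and that $Z+G>b$ somewhere in the cell. Both $b(y+s)$ and $e^{-s/2}Z(y)$ vary by $O(b_0h)=O(\sqrt h)$ over the cell. So for $c$ large enough,
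$$0\le d\le V,\qquad0\le b(y+h)-Z(y+h)\le2V.$$
Condition on $G$ and on the path in the cell, and apply (4.6) to the past and to the future. The density of $d$ is at most $\phi(b(y))e^{b(y)d}$. By Fact 4.3, our event therefore has probability
$$\lesssim b(y)^2\phi(b(y))\,E\bigl[V^3e^{b(y)V}\bigr]\lesssim h^{3/2}w(y)/b_0 .$$
Summing over cells and signs gives $\Delta(G)\lesssim\ell^{3/2}m^{-1/2}\sup_Jw/b_0$. Since $w$ is bounded, this is at most $(1-\alpha)/2$ for small $\ell_0$. Now (4.1) and $\sqrt m\lesssim b_0$ prove (4.7).

Next, divide $I_j$ and its mirror image into $m_j:=\lceil1/\ell_0+(w_j/\lambda)^{2/3}\rceil$ equal parts. The functions in $\mathbb H(\{L<|x|<M\})$ which vanish at all division points form a subspace of codimension at most $2\sum_jm_j$. By (4.7), the trace of $Q$ on this subspace is
$$\lesssim\sum_jw_jm_j^{-1/2}\le\lambda\sum_j(w_j/\lambda)^{2/3}.$$
The number of eigenvalues above $\lambda$ is at most the codimension plus this trace divided by $\lambda$. ∎

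Below we use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions (Bingham et al. 1987, Section 1.5).

**Lemma 4.7** (Far tails). *Let $w(x)\le\omega(x)$ for large $x$, where $\omega$ is regularly varying with index at most $-1$ and $x\omega(x)/\log x\to0$. For all large integers $M$ and $1\le m\le M$, the $m$-th eigenvalue of $Q_{\{|x|>M\}}$ is $\lesssim\sqrt{M/m}\,\omega(M)$.*

*Proof.* Form $G$ from the $m$ leading eigenvectors of this operator, with all $\vartheta_i=\vartheta:=1/\log M$. The assumption implies $b(x)^2\gtrsim\log x$. Fact 4.2C, applied at the level $\min_{I_j}b$, gives
$$p_{-j-1}=p_j\lesssim\omega(j)/\log j\qquad(j\ge M).$$
For large $M$, the function $p\mapsto p^{1-c\vartheta}\sqrt{\log(e/p)}$ is increasing on $(0,1]$. Hence, by Potter's bounds,
$$p_j^{1-c\vartheta}\sqrt{\log(e/p_j)}\lesssim\frac{\omega(j)\,j^{c'\vartheta}}{\sqrt{\log j}}\lesssim\sqrt\vartheta\,\omega(M)(j/M)^{-3/4}.$$
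Since $G$ vanishes on $[-M,M]$, it follows from (4.3), (4.4) and the Cauchy–Schwarz inequality that
$$\Delta(G)\lesssim\vartheta\sqrt{mM}\,\omega(M).$$
This tends to $0$ uniformly in $m\le M$. So (4.1) applies and bounds the sum of the first $m$ eigenvalues by $c\sqrt{mM}\,\omega(M)$. ∎

### 4.4 Proof of Theorem 2.2

Fix $0<\delta<R$, and let $k\to\infty$. Put
$$U:=\{\lceil\delta k\rceil<|x|<\lceil Rk\rceil\},\qquad u:=b(k),\qquad\xi_k:=\int_Ub\,\phi(b)\,dx\asymp kw(k)/u^2 .$$
Regular variation of $w$ implies $u^2\sim2\gamma\log k$. It also implies, uniformly on $U$, that $b^2=u^2+O(1)$ and that $b^2$ varies by $o(1)$ over intervals of bounded length. By Fact 4.2C, $\xi_k\asymp\sum_{I_j\subset\bar U}p_j$. Thus $\xi_k\to0$ by Lemma 4.5. In particular, Lemma 4.7 applies with $\omega=w$.

The key step is the following approximation.

**Lemma 4.8.** *Define $Q^\circ$ on $\mathbb H(U)$ by $\langle Q^\circ g,g\rangle=(1-\alpha)\int_Uwg^2\,dx$. Then $Q_U-Q^\circ$ has trace norm $o(kw(k))$.*

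*Proof.* Let $T$ be a self-adjoint operator of finite rank on $\mathbb H(U)$ with $\|T\|\le1$, extended by zero to $\mathbb H$. All error terms below are uniform in $T$. Fix $s\in(0,1)$, and put
$$\tilde Z:=Z_{sT/u^2},\qquad\tau(x):=\langle TK_x,K_x\rangle.$$
Then $|\tau|\le1$ and $|\tau(x)-\tau(y)|\le2|x-y|^{1/2}$.

Let $E$ and $\tilde E$ be the events that $Z$ and $\tilde Z$, respectively, leave the band somewhere in $U$. Let $\Omega$ be the event that $|Z|\le b$ outside $U$. Since $\tilde Z=Z$ outside $U$,
$$1-\alpha-P(\tilde Z\in\mathcal B)=P(\Omega\cap\tilde E)-P(\Omega\cap E).\tag{4.8}$$

*Upper bound for the first term.* We have $\operatorname{Var}\tilde Z(x)=1+2s\tau(x)/u^2+O(u^{-4})$. So the standardized boundary $\tilde b:=b/(\operatorname{Var}\tilde Z)^{1/2}$ satisfies
$$\tilde b\,\phi(\tilde b)=(1+o(1))\,b\,\phi(b)\,e^{s\tau}\quad\text{on }U.$$
The operator $e^{sT/u^2}$ and its inverse have norm $1+o(1)$. Compare the Gram determinant of $K_x,K_y$ with that of their images. This shows that, for $|x-y|\le1$, the correlation $\tilde r(x,y)$ of $\tilde Z$ is positive and
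$$1-\tilde r(x,y)^2\le(1+o(1))(1-e^{-|x-y|}).$$
Fix $h\in(0,1]$ with $1/h$ an integer. For large $k$ we then have $\tilde r(x,y)\ge e^{-(1+h)|x-y|/2}$ whenever $|x-y|\le1$. By Slepian's inequality and Fact 4.2C, $\tilde Z$ leaves the band in an interval $J\subset\bar U$ of length $h$ with probability at most
$$(1+h+o(1))\,e^{2\sqrt h}\int_Jb\,\phi(b)\,e^{s\tau}dx.$$
Summing and letting $h\to0$ gives $P(\tilde E)\le\int_Ub\,\phi(b)e^{s\tau}dx+o(\xi_k)$.

The event $\tilde E$ depends only on $Z$ restricted to $U$. Indeed, $\zeta(e)=\int(e/4-e'')Z\,dx$ for smooth $e$ with compact support in $U$, and such $e$ are dense in $\mathbb H(U)$. Moreover, $\Omega$ implies that $|Z|\le b$ on $[-\delta k/2,\delta k/2]$, an event whose probability tends to $1-\alpha$. Since $\xi_k$ decays at most polynomially, Fact 4.2B yields
$$P(\Omega\cap\tilde E)\le(1-\alpha)\int_Ub\,\phi(b)\,e^{s\tau}dx+o(\xi_k).\tag{4.9}$$

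*Lower bound for the second term.* Fix $\ell\ge1$. Fill the part of $U$ at distance at least $\sqrt k$ from $\partial U$ with intervals of length $\ell^2$, separated by gaps of length $\ell$. Let $E_i$ be the event that $Z$ leaves the band in the $i$-th interval. By Facts 4.2C and 4.2A,
$$\sum_iP(E_i)=\Bigl(\frac\ell{\ell+1}+o(1)\Bigr)\xi_k,\qquad\sum_{i<j}P(E_i\cap E_j)\lesssim\xi_k^2+e^{-\ell/2}\xi_k .$$
By Fact 4.2B, $P(\Omega\cap\bigcup_iE_i)\ge(1-\alpha)P(\bigcup_iE_i)-o(\xi_k)$. Bonferroni's inequality and $\ell\to\infty$ give
$$P(\Omega\cap E)\ge(1-\alpha)\xi_k-o(\xi_k).\tag{4.10}$$

*Conclusion.* Insert (4.8)–(4.10) into Lemma 4.4. Because $\xi_k\to0$,
$$su^{-2}\operatorname{tr}(TQ)\le(1-\alpha)\int_Ub\,\phi(b)(e^{s\tau}-1)\,dx+o(\xi_k).$$
Now $e^{s\tau}-1\le s\tau+s^2$ and $\operatorname{tr}(TQ^\circ)=(1-\alpha)\int_Uw\tau\,dx$. Therefore
$$\operatorname{tr}\bigl(T(Q_U-Q^\circ)\bigr)\le(s+o(1))\,u^2\xi_k .$$
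The supremum of the left side over $T$ is the trace norm, and $s$ may be taken arbitrarily small. ∎

We can now count eigenvalues. For $\mu>0$, the number of eigenvalues of $Q^\circ$ above $\mu w(k)$ equals the number of negative Dirichlet eigenvalues on $U$ of
$$-\frac{d^2}{dx^2}-v_k,\qquad v_k(x):=\frac{(1-\alpha)w(x)}{\mu w(k)}-\frac14 .$$
For a constant potential $v$ on an interval of length $\ell$, this number is $\ell\sqrt{v_+}/\pi+O(1)$, under Dirichlet as well as Neumann conditions. Also $w(ky)/w(k)\to y^{-\gamma}$ locally uniformly. Cutting $U$ into a large fixed number of pieces and using Dirichlet–Neumann bracketing, we find that the count is $k\bigl(n_{\delta,R}(\mu)+o(1)\bigr)$, where
$$n_{\delta,R}(\mu):=\frac2\pi\int_\delta^R\Bigl(\frac{1-\alpha}{\mu y^\gamma}-\frac14\Bigr)_+^{1/2}dy .$$
By Lemma 4.8, for any $\epsilon>0$ only $o(k)$ eigenvalues of $Q_U-Q^\circ$ exceed $\epsilon w(k)$ in modulus. Since $n_{\delta,R}$ is continuous, $N(\mu w(k),U)/k\to n_{\delta,R}(\mu)$.

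It remains to control the rest of the line. Fix $0<\epsilon<\min(1,\mu/2)$. By Lemma 4.6 and Karamata's theorem,
$$\limsup_{k\to\infty}k^{-1}N\bigl(\epsilon w(k),\{0<|x|<\lceil\delta k\rceil\}\bigr)\lesssim\delta+\epsilon^{-2/3}\delta^{1-2\gamma/3}.$$
As $\gamma<3/2$, the left side is below $\epsilon$ for small $\delta$. By Lemma 4.7, eigenvalue number $\lceil\epsilon k\rceil$ on $\{|x|>\lceil Rk\rceil\}$ is eventually $\lesssim\epsilon^{-1/2}R^{1/2-\gamma}w(k)$. This is below $\epsilon w(k)$ for large $R$. For such $\delta,R$ and large $k$, (4.5) gives
$$N(\mu w(k),U)\le N(\mu w(k))\le N((\mu-2\epsilon)w(k),U)+2\epsilon k+5.$$
Consequently,
$$N(\mu w(k))/k\to n_{0,\infty}(\mu)=\bigl((1-\alpha)c_\gamma/\mu\bigr)^{1/\gamma}.$$
The limit exceeds $1$ if $\mu<(1-\alpha)c_\gamma$, and is less than $1$ if $\mu>(1-\alpha)c_\gamma$. Hence $\lambda_k/w(k)\to(1-\alpha)c_\gamma$. ∎

### 4.5 Proof of Theorem 2.3

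Here we need one more known result.

**Fact 4.9** (Birman and Solomyak 1970; see also Nazarov and Nikitin 2005, with Hurst index $1/4$). *Let $\varrho$ be smooth and positive on a compact interval $J$. The $k$-th largest eigenvalue of the kernel $-\sqrt{\varrho(s)\varrho(t)|s-t|}$ on $L_2(J)$ is asymptotic to*
$$\sqrt{\pi/2}\,\Bigl(\frac1{\pi k}\int_J\varrho^{2/3}\Bigr)^{3/2}.$$

**Lemma 4.10.** *The function $\rho$ is smooth and positive. For fixed $M$, as $\lambda\searrow0$,*
$$N(\lambda,(-M,M))\sim\frac1\pi\Bigl(\frac2\lambda\Bigr)^{2/3}\int_{-M}^M\rho^{2/3}dx .$$

*Proof.* We pass to the Brownian motion $\mathbb W(t):=\sqrt t\,Z(\log t)$, $t>0$, with boundary $B(t):=\sqrt t\,b(\log t)$. Let $J:=[e^{-M},e^M]$. The map $g\mapsto f:=(\sqrt t\,g(\log t))'$ is an isometry from $\mathbb H((-M,M))$ onto a hyperplane of $L_2(J)$, and $\zeta(g)=\int f\,d\mathbb W$.

Let $\chi_t$ be the indicator that $|\mathbb W|\le B$ on $(0,t]$, and put
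$$u(t,y):=t^{-1/2}\phi(y/\sqrt t)\,S(-\log t,y/\sqrt t),\qquad v(t,y):=S(\log t,y/\sqrt t).$$
Then $u(t,\cdot)$ is the density of $\mathbb W(t)$ on $\{\chi_t=1\}$, and $v$ is the probability of survival after $t$. These functions are even in $y$ and solve the forward and backward heat equation on $\{|y|<B(t)\}$. They are positive there because $\alpha<1$, and they vanish continuously at $y=\pm B(t)$ by (4.6). Boundary regularity and Hopf's lemma (Friedman 1964) show that they are smooth up to this boundary, with nonzero $y$-derivative on it. Hence
$$\varrho(t):=u_y(t,B(t))\,v_y(t,B(t))=t^{-3/2}\rho(\log t)$$
is smooth and positive.

*The kernel of $Q$.* We compute the second Wiener chaos of $1_{\mathcal B}(Z)$ in the manner of Veretennikov and Krylov (1976); compare Trevisan (2013) for the Brownian maximum. Let $\mathsf p(s,y;t,z)$ be the transition density of $\mathbb W$ killed at $\pm B$, and set
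$$m(s,y;t):=\int\mathsf p(s,y;t,z)\,v_y(t,z)\,dz .$$
By Itô's formula, the martingale closed by $1_{\mathcal B}(Z)$ has differential $\chi_tv_y(t,\mathbb W(t))\,d\mathbb W(t)$ on $J$. Likewise, for $s<t$, the martingale closed by $\chi_tv_y(t,\mathbb W(t))$ has differential $\chi_sm_y(s,\mathbb W(s);t)\,d\mathbb W(s)$. Moreover,
$$\zeta(g)^2-\|g\|^2=2\iint_{s<t}f(s)f(t)\,d\mathbb W(s)\,d\mathbb W(t).$$
Apply the Itô isometry twice in (1.1), and integrate by parts in $y$. This gives $\langle Qg,g\rangle=\iint_{J^2}f(s)f(t)q(s,t)\,ds\,dt$, where $q$ is the symmetric kernel with
$$q(s,t)=\iint u_y(s,y)\,\mathsf p(s,y;t,z)\,v_y(t,z)\,dy\,dz\quad(s<t),\qquad q(s,s)=\int u_yv_y(s,y)\,dy.$$

*The singularity of $q$.* Let $\Gamma(s,y;t)$ be the density, in $t$, of a first exit through the upper boundary when starting from $(s,y)$. The function $v_y$ also solves the backward equation, and $u_y,v_y$ are odd in $y$. Optional stopping thus gives
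$$q(s,t)=q(s,s)-2\int_s^tv_y(t',B(t'))\int u_y(s,y)\,\Gamma(s,y;t')\,dy\,dt'.\tag{4.11}$$
Write $z:=B(s)-y$, $h:=t-s$ and $\Lambda_z(h):=z(2\pi h^3)^{-1/2}e^{-z^2/(2h)}$. We claim that, uniformly for $s<t$ in $J$,
$$\Gamma(s,y;t)=\Lambda_z(h)\bigl(1+O(z+h)\bigr)+O(1).\tag{4.12}$$

To see this, change measure so that $Y:=B-\mathbb W$ becomes a Brownian motion. On an upper exit at time $t$, the Girsanov exponent is
$$-B'(s)z-\int_s^tB''Y-\frac12\int_s^tB'^2=O(z+h),$$
since $0\le Y\le2B$ until then. Under the new measure, the hitting time of $0$ has density $\Lambda_z(h)$. By the strong Markov property, the paths which reach $2B$ first contribute at most
$$\sup\{\Lambda_{z'}(h'):z'\ge2\min_JB,\ h'>0\}<\infty$$
to this density. This proves (4.12).

Now $u_y(s,y)=u_y(s,B(s))+O(z)$, and
$$\int_0^\infty\Lambda_z(h)\,dz=(2\pi h)^{-1/2},\qquad\int_0^\infty z\Lambda_z(h)\,dz=1/2.$$
Hence (4.11) and (4.12) give
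$$\partial_tq(s,t)=-\sqrt{2/\pi}\,\varrho(s)(t-s)^{-1/2}+O(1)\qquad(t>s).$$
The same argument applies to the earlier time variable, with Brownian motion run backwards and the roles of $u$ and $v$ exchanged. It follows that
$$q(s,t)+\sqrt{8/\pi}\,\sqrt{\varrho(s)\varrho(t)|s-t|}$$
is Lipschitz in $t$, uniformly in $s$.

Up to rank one, an operator with such a kernel is the product of the integration operator and a Hilbert–Schmidt operator. Their singular values are $O(k^{-1})$ and $o(k^{-1/2})$, so those of the product are $o(k^{-3/2})$. Neither this remainder nor the restriction to a hyperplane affects the leading asymptotics. The lemma now follows from Fact 4.9, since $\varrho^{2/3}dt=\rho^{2/3}dx$. ∎

By (4.6), $\rho\lesssim b^2\phi(b)\lesssim w$, so $\int\rho^{2/3}<\infty$. Let $L:=\lceil c\lambda^{-1/\gamma}\rceil$ with $c$ large, and note that $L=o(\lambda^{-2/3})$. For a fixed integer $M$ and small $\lambda$, Lemmas 4.7 and 4.6 give
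$$N(\lambda,\{|x|>L\})\le L,\qquad N(\lambda,\{M<|x|<L\})\lesssim L+\lambda^{-2/3}M^{1-2\gamma/3}.$$
Use these bounds with $\epsilon\lambda$ in place of $\lambda$. By (4.5),
$$N(\lambda,(-M,M))\le N(\lambda)\le N((1-2\epsilon)\lambda,(-M,M))+c(\epsilon\lambda)^{-2/3}M^{1-2\gamma/3}+o(\lambda^{-2/3}).$$
Let $\lambda\to0$, then $M\to\infty$, then $\epsilon\to0$. By Lemma 4.10, $N(\lambda)\sim\pi^{-1}(2/\lambda)^{2/3}\int\rho^{2/3}$, which is equivalent to Theorem 2.3. ∎

## 5 Proofs for Section 3

### 5.1 Proof of Corollary 3.1

Since $4t(1-t)=\cosh(x/2)^{-2}$, all three boundaries are regular.

(a) Here $e^{C}=1+2\log\cosh(x/2)\sim x$ as $x\to\infty$. Thus
$$w(x)\sim2\pi^{-1/2}e^{-\kappa}x^{-1}(\log x)^{3/2-2\nu},$$
and Theorem 2.2 applies with $\gamma=1$.

(b) Here $b(x)=2\kappa\cosh(x/2)$, so Theorem 2.3 applies. Let $\phi_t$ be the $N(0,t)$ density. Let $\mathsf p_t$ be the density at time $t$ of standard Brownian motion killed at $\pm\kappa$, so that $f_\kappa(t)=-\mathsf p_t'(\kappa)$. With $y=z\sqrt{t(1-t)}$ we have $S(x,z)=\mathsf p_{1-t}(y)/\phi_{1-t}(y)$. Therefore
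$$\psi(x)=\sqrt{t(1-t)}\,f_\kappa(1-t)/\phi_{1-t}(\kappa).$$
Since $\phi_t(\kappa)\phi_{1-t}(\kappa)=\phi(b(x))/\sqrt{2\pi t(1-t)}$,
$$\rho(x)=\sqrt{2\pi}\,[t(1-t)]^{3/2}f_\kappa(t)f_\kappa(1-t).$$
Substituting $dx=dt/[t(1-t)]$ gives the stated constant.

(c) Here $w(x)\asymp(\log x)^{3/2}x^{-\kappa^2/2}$. The inequality $2\bar\Phi(b(0))\le\alpha\le0.3$ forces $b(0)>1$. Hence $\kappa^2>1/\log\log4>3$, and Theorem 2.3 applies. ∎

### 5.2 Proof of Theorem 3.3

Let $\|e\|=1$ and $q:=\langle Qe,e\rangle$. By Anderson's inequality, $y\mapsto P(Z\in\mathcal B\mid\zeta(e)=y)$ is even and nonincreasing in $|y|$. Almost everywhere it is therefore a constant plus $\int1_{[|y|\le z]}\,\mathsf m(dz)$, for a measure $\mathsf m$ on $(0,\infty)$ of mass at most one. Consequently,
$$q=\int2z\phi(z)\,\mathsf m(dz),\qquad\beta(re)-\alpha=\int H_r(z)\,\mathsf m(dz),$$
where, for a standard Gaussian $\eta$,
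$$H_r(z):=P(|\eta|\le z)-P(|\eta+r|\le z)=2\phi(z)\int_0^re^{-s^2/2}\sinh(sz)\,ds .$$
If $q=0$, then $\beta(re)=\alpha$. Otherwise we use $sz\le\sinh(sz)\le sz\,e^{rz}$, together with the bound $H_r(z)\le e^{-(z-r)^2/2}\le q$ for $z\ge r+\sqrt{2\log(1/q)}$. This gives
$$(1-e^{-r^2/2})\,q\ \le\ \beta(re)-\alpha\ \le\ q\Bigl(1+r^2e^{r^2+r\sqrt{2\log(1/q)}}\Bigr).$$
The right side is increasing in $r$ and equals $q^{1+o(1)}$ as $q\to0$. By the min–max principle,
$$N\bigl(\epsilon/(1-e^{-r^2/2})\bigr)\le d(\epsilon)\le N(\epsilon^{1+o(1)}).$$
Theorem 2.1(a) implies $\lambda_k\lesssim\log(k+1)/k$, which gives the general bound. The remaining assertions follow from Corollary 3.1. ∎
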